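# Systems of convex polynomials are second-order cone representable up to degree ten, but not in general

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a system of convex polynomial inequalities over a polyhedral constraint can be rewritten exactly, with auxiliary variables, as a system of second-order cone constraints. Firstly, we show that this is always possible if the degree $d$ is at most ten, or if the number $n$ of variables is at most two. No qualification, compactness or curvature condition is needed. For $d>10$, semidefinite blocks of order $1+\min\{\lceil n/2\rceil,\lfloor d/4\rfloor\}$ suffice. The proof rests on a two-sided global error bound and gives no estimate of the number of blocks. Secondly, we construct a convex polynomial in three variables whose epigraph has no second-order cone representation. It yields a smooth, strictly convex semialgebraic body in $\mathbb R^4$ with the same property.

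**Mathematics Subject Classification:** 90C22, 90C25, 14P10.

**Key words:** Convex polynomial, error bound, second-order cone, semidefinite representation

## 1 Introduction

Let $f_1,\dots,f_p$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, and let $K$ be a polyhedral convex set. Denote by $\mathcal S$ the set of pairs $(x,t)\in\mathbb R^n\times\mathbb R^p$ satisfying

$$x\in K,\qquad f_i(x)\le t_i\quad(i=1,\dots,p).\tag{1}$$

We call a set *$\kappa$-representable* if it is a projection of the solution set of finitely many linear matrix inequalities, each of order at most $\kappa$. The $2$-representable sets are exactly the second-order cone representable sets.

Much of the theory of (1) extends results on linear and quadratic systems. Hoffman's error bound [11] was carried over to convex quadratic systems by Luo and Luo [14] and by Wang and Pang [23]. Li [13] treated convex polynomials, and Ngai [16] obtained global error bounds for (1) under an asymptotic qualification condition. For the local Hölder exponent, see [6, 24]. Behind these extensions lies a structural question: can the system (1) itself be reduced to a conic quadratic one?

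Helton and Nie [10] obtained semidefinite representations under sos-convexity or positive curvature assumptions, with blocks that may be large. Scheiderer proved second-order cone representability for closed convex semialgebraic sets in the plane [20], and for compact ones with smooth boundary of strictly positive curvature [21]. These results leave out convex quartics with degenerate curvature. On the negative side, a convex semialgebraic set may have no semidefinite representation at all [19]. The lower bounds on block size of Fawzi [8], Averkov [1] and Saunderson [18] require many faces of positive dimension, so they do not apply to strictly convex bodies.

In Section 3 we prove that every convex polynomial satisfies a two-sided quadratic error bound after a semialgebraic change of distance, uniformly under linear perturbations. In Section 4 we deduce that $\mathcal S$ is $2$-representable if $d\le10$ or $n\le2$, and we bound the block size in all other cases. In Section 5 we give a counterexample with $n=3$. It also shows that the curvature hypothesis in [21] cannot be dropped. We do not claim that ten is the largest admissible degree.

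## 2 Preliminaries

We use cell decomposition, semialgebraic choice and the Tarski–Seidenberg principle freely [4]. The Bregman distance of a convex polynomial $f$ is

$$D(x,y)=D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

**Types.** A *type* in $\mathbb R^n$ is an ultrafilter of semialgebraic sets, called its *members*. The germs of semialgebraic functions along a type form a real closed field. Every point $c$ over a real closed field $R\supset\mathbb R$ has a type, whose field of germs is the real closure $\mathbb R\langle c\rangle$ of $\mathbb R(c)$. We write $\dim c$ for its transcendence degree.

Write $a\lesssim b$ if $|a|\le C|b|$ for some real $C>0$, and $a\ll b$ if this holds for every real $C>0$. Write $a\asymp b$ if $a\lesssim b\lesssim a$. For functions, these inequalities are pointwise. A bounded element $a$ has a standard part $a^0\in\mathbb R$. A positive element $\tau$ is *free* over a real closed subfield $F$ if no element of $F$ is $\asymp\tau$.

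**Kernels.** Let $R,R'$ be the fields of two types. A *kernel* is an element of $R\otimes_{\mathbb R}R'$, viewed as a function on a product of members. We omit the tensor sign. Let $\mathcal C_\kappa$ be the cone of sums of squares of tensors of rank at most $\kappa$. Let $\mathcal O$ be the ring generated by the bounded elements of $R$ and $R'$. Standard parts extend to $\mathcal O$.

For $T\in\mathcal C_2$, write $G=O(T)$ if $CT\pm G\in\mathcal C_2$ for some real $C>0$, and $G=o(T)$ if this holds for all real $C>0$. *These two symbols have only this algebraic meaning below.* We use three rules.

- **(R1)** If $G=O(T)$ and $\beta\in\mathcal O$, then $\beta G=\beta^0G+o(T)$.
- **(R2)** If $G\in\mathcal C_2$, $u\in\mathcal O$, $u^0=1$ and $uG=O(T)$, then $G=O(T)$.
- **(R3)** Let $g,h\in R+R'$ and $g^2=O(T)$. If $h^2$ is $O(T)$, or $o(T)$, then so is $gh$.

Indeed, the identity $2(1-ab)=(1+a)(1-b)+(1-a)(1+b)$ shows that $\varepsilon\pm(\beta-\beta^0)$ is a sum of products of nonnegative elements, for every real $\varepsilon>0$. Multiplication by such sums preserves $\mathcal C_2$. This gives (R2) and, by the same identity, (R1). For (R3), expand $(\varepsilon g\pm h)^2$.

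The following criterion is a form of the factorization theorem of [9] and of the tensor criterion of [20].

**Lemma 1** *If $D\in\mathcal C_\kappa$ for every pair of types in $\mathbb R^n$, then $\operatorname{epi}f$ is $\kappa$-representable.*

*Proof.* The space of pairs of types is compact. Refining a finite cover to a grid and multiplying by indicator functions, we obtain $D(x,y)=\sum_l\langle u_l(x),v_l(y)\rangle^2$ everywhere, with finitely many maps $u_l,v_l$ into $\mathbb R^\kappa$. Thus $f(x)\le t$ if and only if there are $s\ge0$ and $X_l\succeq0$ such that

$$t-f(y)-\langle\nabla f(y),x-y\rangle=s+\sum_l v_l(y)^TX_lv_l(y)\quad\text{for all }y.$$

These equations define an affine subspace. □

**Lemma 2** *Let $c\in R^k$ and $s>0$. Suppose no nonzero real polynomial vanishes at a point $\tilde c$ with $\tilde c-c\lesssim s$. Then all such points have the type of $c$, and $a(\tilde c)/a(c)$ has standard part $1$ for every nonzero germ $a$.*

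*Proof.* For any point $c$ and any nonconstant real polynomial $P$ with $P(c)\ne0$, put $\ell_P=\min_{\alpha\ne0}|P(c)/\partial^\alpha P(c)|^{1/|\alpha|}$. The polynomial $P(c+\ell_Ph)/P(c)$ has bounded coefficients and a nonconstant standard part. Some derivative of that standard part is a nonconstant affine function, which changes sign. Hence

$$\begin{gathered}\text{a nonzero real polynomial vanishes at distance }\lesssim\ell_P\text{ from }c,\\ P(c+h)/P(c)-1\ll1\quad\text{for all complex }h\ll\ell_P .\end{gathered}\tag{2}$$

The hypothesis gives $s\ll\ell_P$, which proves the assertion for polynomials and the equality of types. Some power of $a$ is a quotient of polynomials times an element of standard part $1$. The general case follows. □

**Monomial domains.** Consider positive variables $z$ and a finite *list* of monomials $\mu_i$ whose rational exponents span the exponent space. If

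$$\Omega_\varepsilon=\{z:\mu_i(z)<\varepsilon\text{ for all }i\}$$

is nonempty for all $\varepsilon>0$, we speak of a *monomial domain*. Statements on it refer to small $\varepsilon$. The exponents generate a pointed cone $\Delta$.

Let $\mathcal B$ be the ring of functions given by convergent power series in the $\mu_i^{1/N}$, for some $N$. A function is *regular* if it is a monomial times an element of $\mathcal B$. It is *prepared* if that element is a unit. On a fixed lattice of exponents these series form a Noetherian local ring, so its ideals are closed. We also have:

- **(N)** If $g$ is regular and $g\lesssim\sum_i z^{\alpha_i}$, then its exponents lie in $\operatorname{conv}\{\alpha_i\}+\Delta$. Thus $g$ is a $\mathcal B$-combination of finitely many weighted geometric means of the $z^{\alpha_i}$.

To see this, test the inequality on curves $z=\varepsilon^\omega$, with $\omega$ generic in the dual cone.

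Let $c=(c_1,\dots,c_k)$ be algebraically independent and $F=\mathbb R\langle c\rangle$. A *chart* of $F$ consists of coordinates $z_1\gg\dots\gg z_k>0$ and a monomial domain, subject to two conditions:

- The list consists of infinitesimals of $F$ and contains all $z_{i+1}/z_i$.
- The coordinates arise from $c$ by finitely many steps. Each step is an invertible affine change, or subtracts from one coordinate a semialgebraic Lipschitz function of the others.

The next lemma combines Jung's method with the Lipschitz preparation idea of Parusiński [17].

**Lemma 3** *Given finitely many nonzero elements of $F$ and a member $U$ of the type of $c$, there is a chart in which these elements are prepared and $\Omega_\varepsilon\subset U$.*

*Proof.* Take a polynomial $P\ne0$ divisible by $c_1\cdots c_k$ and by the polynomials defining $U$. Let it also be divisible by the extreme coefficients and the discriminants of the minimal polynomials of the given elements.

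It suffices to make the $c_i$ regular and $P$ prepared. Newton polyhedra add under multiplication, so each factor of $P$ is then prepared, and $\Omega_\varepsilon\subset U$. A given element $a$ continues holomorphically to the convex tube $\{\log z:|\mu_i(z)|<\varepsilon\}$. It has finite monodromy and is bounded by a monomial. Its Laurent expansion is therefore regular. The same holds for $1/a$, so $a$ is prepared.

We use induction on $k$. By (2), there is an algebraically dependent point $\bar c$ with $\bar c-c\lesssim\ell_P$. Choose it with $\bar c-c\ll\ell_P$ if possible. A semialgebraic set of dimension less than $k$ is covered by finitely many semialgebraic Lipschitz graphs over hyperplanes [12]. After a rotation, $\bar c$ lies on a graph $c_k=\theta(c_1,\dots,c_{k-1})$. Put $z_k=|c_k-\theta|$.

If $z_k\ll\ell_P$, then (2) gives $z_k\ll|\lambda-\theta|$ for each complex root $\lambda$ of $P$ in its last variable. Otherwise $z_k\asymp\ell_P$. In that case $z_k$ is free over $\mathbb R\langle c_1,\dots,c_{k-1}\rangle$, since otherwise a dependent point would lie at distance $\ll\ell_P$. In both cases, one term of each factor $\pm z_k-(\lambda-\theta)$ is infinitesimal relative to the other.

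By induction, prepare the nonzero elements among $c_1,\dots,c_{k-1}$, $\theta$, the leading coefficient of $P$, and the real parts and moduli of the $\lambda-\theta$. Do so on a member where they are analytic. Add the resulting infinitesimal ratios to the list. Then $P$ is prepared.

Finally, choose a basis $\tilde z_1\gg\dots\gg\tilde z_k>0$ of the real span of the $z_i$. Each $z_i$ is some $\tilde z_j$ times a unit in the ratios $\tilde z_{l+1}/\tilde z_l$, so preparation is preserved. A nonempty list of infinitesimals can always be enlarged until its exponents span. □

Paths linear in $\log z$ stay in $\Omega_\varepsilon$ and are monotone in each coordinate. Consequently, a semialgebraic map with bounded differential at $c$ is Lipschitz on a member of its type.

## 3 A two-sided global error bound

The number $D(x,y)$ is the residual at $x$ of the linear perturbation of $f$ that is minimized at $y$. The following is thus an error bound for all these perturbations at once.

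**Theorem 4** *For every convex polynomial $f$ there are a semialgebraic map $\Phi:\mathbb R^n\to\mathbb R^N$ and $\tau>0$ such that*

$$\tau^{-1}\|\Phi(x)-\Phi(y)\|^2\le D(x,y)\le\tau\|\Phi(x)-\Phi(y)\|^2\quad\text{for all }x,y\in\mathbb R^n .$$

A convex polynomial that is affine on a segment is affine, with the same slope, on all parallel lines. After factoring out these directions, *we assume in Sections 3 and 4 that $f$ is strictly convex*.

We first normalize its sublevel sets, in the spirit of [7]. Let $\mathbb B$ be the unit ball. For $s>0$, John's theorem gives a semialgebraic family of invertible matrices $A=A(y,s)$ with

$$A\mathbb B\subset\{h:D(y\pm h,y)\le s^2\}\subset\sqrt n\,A\mathbb B .$$

The polynomials $\hat f(h)=s^{-2}D(y+Ah,y)$ lie in a compact family. It consists of the convex $g\ge0$ of degree at most $d$ with $g(0)=0$, $g\le1$ on $\mathbb B$, and $\max g(\pm h)\ge1$ for $|h|=\sqrt n$. All these $g$ are strictly convex.

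Put $\hat x=A^{-1}(x-y)$. By compactness, $D(x,y)\lesssim s^2$ if and only if $\hat x\lesssim1$. On bounded sets, $\nabla^2\hat f$ is uniformly bounded.

Define

$$|w|_x^2=w^T\nabla^2f(x)w,\qquad d_b(x)=D(b,x)^{1/2},\qquad \varrho(x,y)=\sup_b|d_b(x)-d_b(y)|.$$

We have $\nabla_xD(b,x)=\nabla^2f(x)(x-b)$, and normalization at $(x,d_b(x))$ gives $|x-b|_x\lesssim d_b(x)$. Thus $|\partial_wd_b(x)|\lesssim|w|_x$. Hence $\varrho(x,y)$ is bounded by a constant times the length, in these seminorms, of any path from $x$ to $y$. The segment has length $\lesssim D(x,y)^{1/2}$, while the choice $b=x$ gives $\varrho\ge D^{1/2}$.

So $\varrho$ is a complete semialgebraic metric with $\varrho^2\asymp D$. Compactness gives two further facts, uniformly in $(y,s)$.

- **(G1)** For points $x,x_1$ at distance $\lesssim s$ from $y$, the ratio $\varrho(x,x_1)/s$ is small exactly when $\hat x-\hat x_1$ is small. Moreover, $|w|_x\lesssim s|A(y,s)^{-1}w|\asymp s|A(x,s)^{-1}w|$.
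- **(G2)** For four points at mutual distances $\lesssim s$, one has $\langle x-x_1,\nabla f(y)-\nabla f(y_1)\rangle\lesssim s\,\varrho(y,y_1)$.

The second follows from the Hessian bound, which gives $|\nabla\hat f(h)-\nabla\hat f(h_1)|^2\lesssim D_{\hat f}(h,h_1)$ on bounded sets. Both facts transfer to real closed fields.

**Lemma 5** *Let $c$ be a point of dimension $k$. There are a semialgebraic $\varrho$-Lipschitz map $\chi:\mathbb R^n\to\mathbb R^k$ and a semialgebraic map $\pi$ with $c=\pi(\chi(c))$, such that $\pi$ is Lipschitz into $(\mathbb R^n,\varrho)$ on a closed member of the type of $\chi(c)$.*

We note a consequence. If a nonzero real polynomial $P$ has real zeros, there is a point $\bar c$ over $\mathbb R\langle c\rangle$ with

$$\dim\bar c<k,\qquad \varrho(c,\bar c)\lesssim\operatorname{dist}(\chi(c),\{P=0\}).\tag{3}$$

Indeed, apply $\pi$ to a nearest point of the union of $\{P=0\}$ and the boundary of that member.

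*Proof of Lemma 5.* We use induction on $k$, the case $k=0$ being trivial. Put $R=\mathbb R\langle c\rangle$. Let $U$ be a member that is an analytic $k$-manifold, shrunk whenever needed.

Let $v\neq0$ be a semialgebraic tangent field on $U$. Then $|v|_c\ne0$, since otherwise $\nabla f$ would be constant on its trajectories. Normalize so that $|v|_x=1$. We claim that some semialgebraic $\varrho$-Lipschitz function $\phi$ has $\partial_v\phi(c)\gtrsim1$.

The claim suffices. In an orthonormal tangent frame, it shows that the standard parts of the differentials of such functions span $\mathbb R^k$. Choose $k$ of them giving a basis, and call the resulting map $\chi$. Its inverse on $U$ has bounded differential, so it is Lipschitz on a member.

*Step 1. There is $s_0\in R$, $s_0>0$, such that a point of smaller dimension lies at distance $\lesssim s_0$ from $c$, and $\varrho(c,c+sv)\lesssim s$ for $0<s\lesssim s_0$.*

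For a large real $L$, put $s_1(x)=\sup\{s:|sA(x,s)^{-1}v(x)|\le L\}$, with $\sup\emptyset=0$. By the Hessian bound for $\hat f$, every $s_0$ in this set at $c$ has the second property. If $s_1(c)=\infty$, we are done. Otherwise, replacing $v$ by $-v$ if necessary, assume that $s_1$ is nonincreasing on trajectories.

On a small enough $U$, a real linear combination of the components of $v$ either vanishes identically on a trajectory or has fewer than $n$ zeros there. To see this, divide by a nonzero component, differentiate along $v$, repeat, and apply Rolle's theorem.

Suppose the trajectory from $x$ exists for a time $s>s_1(x)$. In the coordinates normalized at $(x,s)$ it stays bounded. Its length is therefore bounded independently of $L$. By (G1), that length is $\gtrsim L$, a contradiction for large $L$.

Thus the trajectory reaches $\overline U\setminus U$ within time $s_1(x)$. Since $\dim(\overline U\setminus U)<k$, we may take $s_0\ge s_1(c)/2$ in the set above.

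*Step 2.* Choose $b\in R^n$ of least dimension with $\varrho(c,b)\lesssim s_0$. Let $\chi,\pi$ be given for $b$ by induction. By (3), Lemma 2 applies to $\chi(b)$ at scale $s_0$. So $\zeta=\chi(c)$ has the type of $\chi(b)$, and we replace $b$ by $\pi(\zeta)$.

Put $s=\varrho(c,b)>0$. If $s$ is free over $\mathbb R\langle\zeta\rangle$, append it to $\zeta$. Otherwise replace it by a comparable element $s(\zeta)$. By McShane extension, $\zeta$ is still the value at $c$ of a semialgebraic $\varrho$-Lipschitz map on $\mathbb R^n$. By Lemma 2, every $\tilde\zeta$ with $|\tilde\zeta-\zeta|\le s/2$ has the type of $\zeta$, and $s(\tilde\zeta)\asymp s$.

Let $h$ be the standard part of $A(b,s)^{-1}(c+sv-b)$, and put $\psi(\zeta)=b+A(b,s)h$. The vectors $A(b,s)^{-1}(\psi(\tilde\zeta)-b)$ are bounded. On each coordinate segment of length $s/2$, their derivative is therefore $\lesssim1/s$ at some point. There (G1) gives $|\partial_i\psi|_\psi\lesssim1$.

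This inequality depends only on the type, so it holds at $\zeta$. Hence $\psi$ is Lipschitz into $(\mathbb R^n,\varrho)$ on a closed member $V$.

*Step 3.* We may assume $\partial_v\zeta\ll1$, since otherwise the claim holds. For a large real $M$, define the $\varrho$-Lipschitz function

$$\phi(x)=\min_{\tilde\zeta\in V}\{d_{\psi(\tilde\zeta)}(x)+M|\tilde\zeta-\zeta(x)|\}.$$

Then $\phi(c)\le Cs$, with $C$ independent of $M$. A minimizer $\zeta^*$ at $c$ satisfies $|\zeta^*-\zeta|\le Cs/M$. For $y=\psi(\zeta^*)$ and $M$ large, (G1) gives $|y-c-sv|_c\le s/2$. Consequently

$$\partial_v\phi(c)\le\frac{v^T\nabla^2f(c)(c-y)}{2d_y(c)}+M|\partial_v\zeta|\le-\frac1{5C}.$$

This proves the claim. □

*Proof of Theorem 4.* By compactness, finitely many semialgebraic sets $U_i$ cover $\mathbb R^n$, each with a Lipschitz map $\chi_i$ that is bi-Lipschitz on $\overline{U_i}$. As in [3], take $\Phi=(\chi_i,\varrho(\cdot,U_i))_i$. If $x\in U_i$, comparison with a nearest point to $y$ in $\overline{U_i}$ gives $\varrho(x,y)\lesssim|\chi_i(x)-\chi_i(y)|+\varrho(y,U_i)$. □

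## 4 Representations with small blocks

**Theorem 6** *Put $\kappa=2$ if $d\le10$, and $\kappa=1+\min\{\lceil n/2\rceil,\lfloor d/4\rfloor\}$ otherwise. Then $\mathcal S$ is $\kappa$-representable. In particular, it is second-order cone representable if $d\le10$ or $n\le2$.*

It suffices to verify Lemma 1 for one strictly convex $f$. We shall reduce $D$ to Bregman distances between orbits of weighted homogeneous polynomials. We study these first.

**Lemma 7** *Let $\tau$ be free over a real closed field $F_0\supset\mathbb R$, and let $R_1$ be the real closure of $F_0(\tau)$. For real $\xi>0$, let $\sigma_\xi$ be its $F_0$-automorphism with $\tau\mapsto\xi\tau$. Suppose $x\in R_1^n$ and $\varrho(\sigma_2x,x)\lesssim\tau$.*

*Then there are $b\in F_0^n$, a basis $w_i$ of $F_0^n$ and even integers $2\le m_i\le d$ such that*

$$x(h)=b+\sum_ih_i\tau^{2/m_i}w_i,\qquad h\lesssim1,$$

*parametrizes the ball $\{\varrho(\cdot,x)\lesssim\tau\}$. The standard part $g$ of $\tau^{-2}D(x(h),b)$ is strictly convex. It satisfies $g(\xi\cdot h)=\xi^2g(h)$, where $\xi\cdot h=(\xi^{2/m_i}h_i)_i$. For each $y$ in the ball there are $X,Y\in\mathbb R^n$ with*

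$$\bigl(\tau^{-2}D(\sigma_\xi x,\sigma_\eta y)\bigr)^0=D_g(\xi\cdot X,\eta\cdot Y).\tag{4}$$

*Proof.* Write $\sigma=\sigma_2$. Each nonzero $e\in R_1$ is $a\tau^q$ times an element of standard part $1$, with $a\in F_0$ and a unique *exponent* $q\in\mathbb Q$. Thus $(\sigma e/e)^0=2^q$.

If $e\notin F_0$, some $e-a$ with $a\in F_0$ has nonzero exponent. Otherwise all linear and irreducible quadratic polynomials in $e$, and hence all of $R_1\setminus\{0\}$, would have exponent zero.

Every finite-dimensional $F_0$-subspace $V$ of $R_1$ therefore has a basis with distinct exponents. Indeed, after scaling, assume $1\in V$. Apply induction to $(\sigma-1)V$, lift its basis to elements of nonzero exponent, and adjoin $1$.

By (G1), the ball is $x+\mathcal M$, where $\mathcal M$ is a free module of rank $n$ over the valuation ring of bounded elements. Both the ball and $\mathcal M$ are $\sigma$-stable. Write $v\in\mathcal M$ as $\sum e_iv_i$, with $v_i\in F_0^n$ and distinct exponents. A Vandermonde argument applied to the $\sigma^jv$ gives $e_iv_i\in\mathcal M$. So $\mathcal M$ has a basis $\tau^{q_i}w_i$. The same argument for $\sigma x-x$ shows that the ball contains a point $b\in F_0^n$.

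Up to a linear change, $g$ belongs to the compact family of Section 3. Only monomials $h^\alpha$ with $\sum\alpha_iq_i=2$ survive in it. Restriction to the axes gives $q_i=2/m_i$, and (4) follows. □

A *form* is a finite sum $\sum e_\theta\xi^\theta\eta^{2-\theta}$ with rational $\theta\in[0,2]$. It becomes a kernel on substituting nonnegative $\xi\in R$ and $\eta\in R'$. It is *diagonal* if it vanishes to second order on $\xi=\eta$. Diagonal forms are spanned by the expressions

$$(\xi^{1/N}-\eta^{1/N})^2\xi^{i/N}\eta^{(2N-2-i)/N},\qquad0\le i\le2N-2.\tag{5}$$

These lie in $\mathcal C_2$, and $(\xi-\eta)^2$ is a combination of all of them with positive coefficients. So every diagonal form is $O((\xi-\eta)^2)$.

**Lemma 8** *Let $E(\xi,\eta)$ be the form in (4). If $E\ne0$ and $E(1,1)=0$, then $E-\varepsilon(\xi-\eta)^2\in\mathcal C_\kappa$ for some $\varepsilon>0$. If $E\gtrsim\xi^2+\eta^2$, then $E-\varepsilon(\xi^2+\eta^2)\in\mathcal C_\kappa$ for some $\varepsilon>0$.*

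*Proof.* We first split $g$ into polynomials in disjoint sets of variables. In mixed terms, the variables with $m_i=2$ occur linearly. By convexity their coefficients are affine in the other variables, and by homogeneity these coefficients vanish.

Now let $d\le10$, and let $m$ be $6$ or $10$. The equation $\sum\alpha_i/m_i=1$ forces the total degree in the variables with $m_i=m$ to be $0$, $m/2$ or $m$. Since $m/2\ge3$ is odd, convexity in these variables near zero excludes the middle value. They also split off, leaving only $m_i\in\{4,8\}$.

In all cases, each summand of $g$ involves at most $2\kappa-2$ different $m_i$. Its contribution $E_1$ to $E$ has at most $2\kappa$ terms.

Averkov and Scheiderer [2] proved that a polynomial nonnegative on $\mathbb R_+$ with at most $2\kappa-1$ terms is a sum of expressions $t^iq(t)^2$ with $\deg q\le\kappa-1$. A nonnegative polynomial with exactly $2\kappa$ terms has at most $2\kappa-2$ positive zeros, counted with multiplicity. It is therefore not extreme among nonnegative polynomials with that support. Hence every nonnegative form with at most $2\kappa$ terms lies in $\mathcal C_\kappa$.

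Consider one summand, again written with $g,X,Y$. If $X=0$ or $Y=0$, then $E_1$ is a multiple of $\eta^2$ or $\xi^2$. If $X,Y$ are nonzero and on different orbits, then $E_1\asymp\xi^2+\eta^2$, and $E_1-\varepsilon(\xi^2+\eta^2)\in\mathcal C_\kappa$.

Otherwise rescale $\eta$ so that $X=Y$. With $J=\operatorname{diag}(2/m_i)$, homogeneity gives $\nabla^2g(X)JX=(2I-J)\nabla g(X)\ne0$. Thus $E_1\asymp(\xi-\eta)^2$. For an exponent $0<\theta<2$ occurring in $E_1$, put

$$\Gamma=\tfrac\theta2\xi^2+(1-\tfrac\theta2)\eta^2-\xi^\theta\eta^{2-\theta}.$$

Then $E_1-\varepsilon\Gamma\in\mathcal C_\kappa$. Also $(\xi-\eta)^2=O(\Gamma)$, because all coefficients of $\Gamma$ in the basis (5) are positive.

Summing, we get $E-E^\circ\in\mathcal C_\kappa$, where $E^\circ\asymp E$ is a sum of squares $(a_1\xi-a_2\eta)^2$ with $a_1,a_2\ge0$. In the first case of the lemma, $E^\circ$ is a positive multiple of $(\xi-\eta)^2$. In the second, it is positive definite. □

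Fix now the fields $R,R'$ of two types. Suppose $c\in R^k$ and $c'\in R'^k$ are algebraically independent tuples of the same type. Put $F=\mathbb R\langle c\rangle$. For $a\in F$, let $a'$ be its copy in $R'$, and put $\delta a=a-a'$. In a chart of $F$, set

$$s_j=\delta z_j,\qquad T_0=\sum_{j\le k}s_j^2.$$

A *product domain* is a product of two monomial domains whose lists consist of infinitesimals and extend the list of the chart. The first has the variables $z$ and possibly an *extra variable* $r_1\in R$, free over $F$. The second similarly has $z'$ and possibly $r_2\in R'$. From now on, $\mathcal B$ refers to the product domain.

A *chart kernel* is a finite sum of terms $a_1a_2'\mu$, where $a_1,a_2\in F$ are regular in the chart and $\mu$ is a monomial. The next lemma turns analytic identities into identities of finite tensors.

**Lemma 9** *Suppose a chart kernel $G$ is a $\mathcal B$-combination of chart kernels $G_i$. Then $uG=\sum\beta_iG_i$, where $u,\beta_i$ are chart kernels in $\mathcal B\cap\mathcal O$ and $u^0=1$.*

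*If $G$ and the $G_i$ are homogeneous in each extra variable, then $(1-m)G\in\sum\mathcal OG_i$. Here $m$ is an $\mathcal O$-combination of differences $\delta a$, with $a\in F$ regular and bounded on a chart with the same coordinates.*

*Proof.* Fix a lattice containing all exponents involved. Let $P_0$ and $P$ be the normal monoid algebras of the chart and of the product domain. The series algebraic over $P_0$ form its Henselization $P_0^h$ at the origin, since an excellent normal Henselian local domain is algebraically closed in its completion [15, (44.1)].

The algebra $\mathcal A=(P_0^h\otimes P_0^h)\otimes_{P_0\otimes P_0}P$ maps to $\mathcal O$ and is a direct limit of étale $P$-algebras. The completion of $P$ is therefore faithfully flat over the local ring of $\mathcal A$ at the origin. This gives the first assertion.

In the homogeneous case, the ideal of multipliers $u$ is bigraded, so we can take $u$ of degree zero in the extra variables. Then $u=\sum a_ie_i'$, with $a_i,e_i\in F$ bounded and regular after enlarging the list. Divide by the unit $\sum a_i'e_i'$. □

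**Lemma 10** *(i) If $\phi\in F$ has bounded gradient, then $(\delta\phi)^2=O(T_0)$. In particular, $O(T_0)$ does not depend on the chart.*

*(ii) If $a\ll1$ is a monomial in $z_1,\dots,z_j$, then $(\delta(z_ja))^2=o(T_0)$.*

*(iii) If $a\in F$ is regular and bounded on the chart, then $z_k^\theta z_k'^{\,2-\theta}(\delta a)^2=O(T_0)$ for rational $\theta\in[0,2]$.*

*Proof.* Say that $M$ has *level $j$* if $M=z_j^\theta z_j'^{\,1-\theta}e_1e_2$, with rational $\theta\in[0,1]$ and positive bounded $e_1\in R$, $e_2\in R'$. Weighted geometric means preserve the level, and level $j$ implies level $j-1$. Put $\rho_i=z_i/z_i'$. We first prove, by induction on $j$:

$$M_1,M_2\text{ of level }j,\quad M_2/M_1=\prod_{i\le j}\rho_i^{\alpha_i}\quad\Longrightarrow\quad(M_1-M_2)^2=O(T_0).\tag{6}$$

Expanding in (5), we may replace $M_1,M_2$ by two close geometric means. Their values of $\theta$ are then close, and $\alpha_j$ is small. After a possible exchange, $M_0=M_1\rho_j^{\alpha_j}$ has level $j$, with the same $e_1e_2$ as $M_1$.

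If $\alpha_i=0$ for all $i<j$, the square is a bounded multiple of a diagonal form in $(z_j,z_j')$, and (6) holds.

In general, write $M_1=M_0X^2$ and $M_2=M_0Y^2$. Then $X$ is a power of $\rho_j$, while $Y$ involves only the earlier $\rho_i$. There is a polynomial identity

$$(X^2-Y^2)^2+4(XY-1)^2=(X-1)^2q_1+(Y-1)^2q_2,\qquad\deg q_1,\deg q_2\le2.$$

Multiply it by $M_0^2$. Each term on the right is a real multiple of a squared difference of geometric means of $M_0,M_1,M_2$, with ratio $X$ or $Y$. It is $O(T_0)$ by the special case or by induction. Both terms on the left lie in $\mathcal C_2$, so (6) follows.

For (ii), expand in (5) with $N$ large. Each pair of close means has a common factor $a^{1/4}$ or $a'^{\,1/4}$. Remove it and apply (6) and (R1).

For (iii), $\delta a$ is a $\mathcal B$-combination of differences $\delta\mu$ of bounded monomials, for which (6) gives the assertion. Apply Lemma 9, square, bound the cross terms as in (R3), and use (R2).

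For (i), we prove $(\delta\phi)^2=O(|\delta c|^2)$ by induction on $k$. The steps defining a chart involve functions of $k-1$ variables. So $T_0$ and $|\delta c|^2$ define the same class $O$, and we may use a chart in which $\phi$ is regular with bounded gradient.

Grouping monomials by their last variable gives $\phi=\phi_0+\sum z_jA_j(z_1,\dots,z_j)$, with $\phi_0$ real and $A_j\in\mathcal B$. Since

$$z_j'\,\delta a=\delta(z_ja)-as_j,\tag{7}$$

$\delta\phi$ is a $\mathcal B$-combination of differences $\delta(z_ja)$ covered by (6). Conclude as for (iii). □

Let $x\in R^n$ and $y\in R'^n$ be the points defining the two types, and write $D=D(x,y)$. A *configuration* consists of $c,c'$ as above, a point $b\in F^n$, and nonnegative $r_1\in R$, $r_2\in R'$. We require that $b(c)$ be Lipschitz into $(\mathbb R^n,\varrho)$ on a member, and that

$$\varrho(x,b)\lesssim r_1,\qquad\varrho(y,b')\lesssim r_2.$$

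Then $D\lesssim H:=|\delta c|^2+r_1^2+r_2^2$.

Some configuration has $D\asymp H$. To see this, choose $b\in R^n$ of least dimension with $\varrho(x,b)\lesssim\varrho(x,y)$, and take $\chi,\pi$ from Lemma 5. Put $c=\chi(b)$ and $c'=\chi(y)$. If their types differed, a polynomial would vanish between them, and (3) would contradict minimality. So $b'=\pi(c')$ is defined, and we take $r_1=\varrho(x,b)$, $r_2=\varrho(y,b')$.

A configuration with $k\ge1$ can be *lowered*, using a chart on which $b$ is Lipschitz. Drop the coordinate $z_k$, evaluate $b$ at the lower endpoint of the $z_k$-fibre, and replace $r_1,r_2$ by $r_1+z_k$, $r_2+z_k'$. That endpoint is zero or a multiple of a monomial $\lesssim z_k$, so it has bounded gradient.

Call a configuration *minimal* if $D\asymp H$ and $k$ is least possible. Lowering shows that then $r_1\ll z_k$ and $r_2\ll z_k'$. Call it *symmetric* if $(c,r_1)$ and $(c',r_2)$ have the same type.

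We may assume that each $r_i$ is either free or in its copy of $F$. Then

$$D=\sum_{l\ge0}\beta_lG_l,\qquad G_l=D(x_l,y_l),\qquad\beta_l\in\mathcal O,\quad\beta_0^0=1,\quad\beta_l^0=0\ \ (l>0).\tag{8}$$

Here the sum is finite, and $x_l,y_l$ are polynomials in fractional powers of $r_1,r_2$ over the respective copies of $F$. They satisfy $\varrho(x_l,b)\lesssim r_1$ and $\varrho(y_l,b')\lesssim r_2$.

To prove (8) when $r_1\ne0$, parametrize the ball about $b$ by Lemma 7 if $r_1$ is free, and by $A(b,r_1)$ otherwise. Let $g$ be the standard part of the normalized polynomial. The functions $D(x,\cdot)$ span a space of dimension $n+2$, as do the functions $D_g(h,\cdot)$. Choose real $h_0,\dots,h_{n+1}$ giving a basis of the latter space, with $h_0$ the standard part of the coordinates of $x$. Expand $D(x,\cdot)$ using the corresponding points. Do the same for $y$. In a minimal configuration, (G1) gives $G_0\asymp H$.

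Choose a chart preparing all coefficients of $b,x_l,y_l$, and suppose $r_1\ll z_k$, $r_2\ll z_k'$. Conditions on $z_k$ are void if $k=0$. We form a product domain as follows.

- A nonzero $r_i$ in its copy of $F$ is prepared and replaced by its monomial. A free $r_i$ becomes an extra variable.
- The nonzero ratios $r_1/z_k$ and $r_2/z_k'$ enter the lists.
- If $r_1r_2\ne0$ and $r_2=a'$ with $a\in F$, we arrange that $r_1=a$ or that one of $(r_1/a)^{\pm1}$ is in the list. We do likewise with the sides exchanged.

We can make all the preceding estimates on $b,x_l,y_l,G_0$ hold throughout this domain. Indeed, for free $r_1$, every member of the type of $(c,r_1)$ contains a band $a_1(c)<r_1<a_2(c)$ with $a_1\ll r_1\ll a_2$. We prepare its finite nonzero endpoints and add the corresponding ratios to the list. The same applies to $r_2$.

Let $W_j=\{z_i=z_i',\ i\le j\}$, which is again a monomial domain. Define $(z_{k+1},z_{k+1}')$ to be $(0,r_2)$ if $r_1\lesssim r_2$ on $W_k$. Otherwise let it be $(r_1,0)$ if $r_2\lesssim r_1$ there, and $(r_1,r_2)$ in the remaining case. In that last case both $r_i$ are variables, and $W_k\cap\{r_1=r_2\}$ is a monomial domain.

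Let $\mathcal G$ be the space of regular $G\lesssim H$ such that

$$\partial G/\partial z_i\in z_{j+1}\mathcal B+z_{j+1}'\mathcal B\quad\text{on }W_j,\qquad1\le i\le j\le k.\tag{9}$$

This condition is what keeps the cross terms within the second-order cone.

**Lemma 11** *Each $G_l$ lies in $\mathcal G$. Moreover, $\mathcal G$ is the $\mathcal B$-module generated by:*

*(I) diagonal forms in $(z_j,z_j')$ for $j\le k$, and all forms in $(z_{k+1},z_{k+1}')$;*

*(II) $s_is_j$ for $i<j\le k$, together with $s_iz_{k+1}$ and $s_iz_{k+1}'$;*

*(III) $s_iz_j'(\mu-\tilde\mu)$ for $i<j\le k$, where $\mu,\tilde\mu\in\mathcal B$ are monomials that agree on $W_j$.*

*The generators (III) are $o(T_0)$, and their ratios to $H$ tend to zero as the domain shrinks.*

*Proof.* Work on $W_j$, with $i\le j$. Let $p,\tilde p$ be regular points at distance $\lesssim z_i$ from $x_l$, with $\varrho(p,\tilde p)\lesssim M$ for a monomial $M$. Replace $z_i$ by $z_i(1+\lambda)$ in $x_l$, where $\lambda$ is a new small variable. Apply (G2) and (N), and take the coefficient of $\lambda$. This gives

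$$\langle\partial_ix_l,\nabla f(p)-\nabla f(\tilde p)\rangle\in M\mathcal B.\tag{10}$$

Modulo $r_1\mathcal B+r_2\mathcal B$, the derivative $\partial_iG_l$ is therefore $q=\langle\partial_ix_l,\nabla f(b)-\nabla f(b')\rangle$. This vanishes if $j=k$.

If $j<k$, then by (10), doubling any $z_h'$ with $j<h\le k$ changes $q$ by an element of $z_{j+1}'\mathcal B$. So the terms involving these variables sum to $z_{j+1}'q_1$, with $q_1$ bounded. Setting $z'=z$ shows that the other terms sum to $-z_{j+1}q_1|_{z'=z}$. Thus $G_l\in\mathcal G$.

On $W_j$, for $i\le j<h$, we have $z_h^\theta z_h'^{\,2-\theta}/z_i\in z_h\mathcal B+z_h'\mathcal B$, because one exponent is at least $1$. Together with (N), this shows that $\mathcal G$ is a module. It also proves (9) on $W_j$ for all $\mathcal B$-combinations of forms in $(z_h,z_h')$.

A generator with last index $h$ vanishes to second order on $W_j$ if $j\ge h$. If $j<h$, condition (9) for (II) and (III) follows because every $s_l/z_i$ is bounded on $W_j$.

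In (III), we have $\mu/\tilde\mu=a/a'$ for a monomial $a$ in $z_1,\dots,z_j$. Hence $z_j'(\mu-\tilde\mu)\lesssim(\mu+\tilde\mu)|\delta z|$, and both monomials tend to zero unless they are equal. After an exchange, $a$ is bounded in $F$, and $\mu-\tilde\mu=\beta\,\delta a$ with $\beta\in\mathcal O$. Either $\beta^0=0$ or $a\ll1$. By (7), Lemma 10 and (R3), the generator is $o(T_0)$.

Conversely, let $G\in\mathcal G$. For $j=k,k-1,\dots,0$, we subtract multiples of generators to make $G$ vanish to second order on $W_j$.

First we remove its restriction to $W_j$, using (I). For $j=k$, this follows from (N). For $j<k$, group the terms that differ by powers of $z_{j+1}/z_{j+1}'$. Each group is finite and vanishes to second order on $W_{j+1}$. So it is divisible by $(w-w')^2$, where $w=z_{j+1}^{1/N}$.

For a monomial $M$ of the quotient, the exponents of $Mw^2$ and $Mw'^2$ lie between exponents of the group. Since $G\lesssim z_{j+1}^2+z_{j+1}'^{\,2}$, we get $M\lesssim(w+w')^{2N-2}$. By (N) and the closedness of ideals, the restriction is a $\mathcal B$-combination of diagonal forms. Subtract it.

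Next we remove the derivatives $\partial_iG$ for $i\le j$, by subtracting $\sum s_ig_i$ with $g_i=\partial_iG$ on $W_j$. For $j=k$, use (9) and (II). For $j<k$, (9) gives $\partial_iG=s_{j+1}\beta+z_{j+1}'\gamma$, where $\beta,\gamma\in\mathcal B$ and $\gamma$ vanishes on $W_{j+1}$. Grouping terms shows that $\gamma$ is a $\mathcal B$-combination of binomials as in (III).

At $j=0$, nothing remains. □

Let $\mathcal J$ be the $\mathcal O$-module generated by the kernels that are $O(T_0)$, the forms in $(r_1,r_2)$, and the products $r_i\delta\phi$ with $\phi\in F$ of bounded gradient. It does not depend on the chart.

**Lemma 12** *For every minimal or symmetric configuration, $D\in\mathcal J$.*

*Proof.* We use induction on $k$. Choose a chart as above. If the configuration is symmetric and $z_k\lesssim r_1$, lowering gives a symmetric configuration whose module is contained in $\mathcal J$. So we may assume $r_1\ll z_k$ and $r_2\ll z_k'$.

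The space $\mathcal G$ is stable under scaling of the extra variables, so it contains the homogeneous components of the $G_l$. By Lemmas 9 and 11 and (8), we have $(1-m)D\in\mathcal J$, with $m$ as in Lemma 9. If $k=0$, then $m=0$.

Otherwise the lowered configuration, taken with radii $z_k,z_k'$, is symmetric. By induction, $D$ is an $\mathcal O$-combination of kernels $O(T_0)$, products $z_k\delta\phi$ and $z_k'\delta\phi$, and forms in $(z_k,z_k')$.

Multiplication by $m^2$ makes all of these $O(T_0)$. For the products, use (7), its mirror image, and Lemma 10(i), since $z_ka$ has bounded gradient for bounded regular $a$. For the forms, use Lemma 10(iii). Hence

$$D=(1+m)(1-m)D+m^2D\in\mathcal J.\qquad\square$$

*Proof of Theorem 6.* Take a minimal configuration and put $T=T_0+z_{k+1}^2+z_{k+1}'^{\,2}$. All generators in Lemma 11 are $O(T)$.

By Lemma 9, a chart kernel $G\in\mathcal G$ satisfies $uG=Q+o(T)$, where $u^0=1$ and $Q$ is a real combination of generators (I) and (II). Moreover, $(G-Q)/H\to0$ as the domain shrinks. We call $Q$ the *leading part* of $G$. If $G\in\mathcal C_2$, then (R2) and (R1) give $G=Q+o(T)$.

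This applies to $r_1^2$ and $r_2^2$, so Lemma 12 gives $D=O(T)$. By (8),

$$D=Q+o(T),\tag{11}$$

where $Q$ is now the leading part of $G_0$.

Leading parts are determined by the following *limits of level $j$*. Take points of $W_k$ in ever smaller domains, with $z_j=z_j'=\tau$. Multiply $z_j$ by $\xi$ and $z_j'$ by $\eta$. For $i<j$, add fixed real multiples of $\tau$ to $z_i$ and $z_i'$. Divide the kernel by $\tau^2$ and pass to the limit. If $j=k+1$ and only one of the two entries is nonzero, call it $\tau$ and omit the multiplication.

In this limit, terms of index greater than $j$ disappear. A diagonal form of index $i<j$ reduces to its quadratic part in $s_i$.

Write $P_j$ for the form of index $j\le k$ in $Q$, and $p_js_j^2$ for its quadratic part. Since $G_0\asymp H$, the limits show that the total quadratic part of $Q$ in $s_1,\dots,s_k$ is positive definite. Completing squares in this order gives

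$$Q=\sum_{j\le k}\bigl[q_j\tilde s_j^2+P_j(z_j,z_j')-p_js_j^2\bigr]+E_{k+1}(z_{k+1},z_{k+1}').$$

Here $q_j>0$ and $\tilde s_j=s_j+l_j-\tilde l_j$, where $l_j$ is linear in $z_{j+1},\dots,z_{k+1}$ and $\tilde l_j$ is linear in their primed counterparts. Put $E_j=P_j+(q_j-p_j)(\xi-\eta)^2$.

In a limit of level $j$, choose the shifts of $z_i$ proportional to $\xi\tau$, and those of $z_i'$ proportional to $\eta\tau$, so that all $\tilde s_i$ with $i<j$ disappear. The limit for $G_0$ is then $E_j(\xi,\eta)$. Thus $E_j\gtrsim(\xi-\eta)^2$ for $j\le k$. If both last entries are nonzero, then $E_{k+1}\gtrsim\xi^2+\eta^2$. Otherwise the last term is absent or is a positive multiple of one square.

These limits can be taken along a monomial curve with rationally independent real exponents. In the resulting ordered field, $\tau$ is free over the real closure of the field of the remaining variables. So each $E_j$, apart from the single-square case, has the form (4). Lemma 8 applies to it.

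It remains to insert the completed squares into these forms. For a common denominator $N$, put

$$\phi_j=z_j\Bigl(1+\frac{l_j}{Nz_j}\Bigr)^N,\qquad\psi_j=z_j'\Bigl(1+\frac{\tilde l_j}{Nz_j'}\Bigr)^N .$$

Let $P$ be one of the forms (5), with quadratic coefficient $p$. Then $P(\phi_j,\psi_j)$ is a chart kernel in $\mathcal C_2$, and it is $\lesssim(\phi_j-\psi_j)^2\lesssim H$.

It satisfies (9) on $W_h$ for $h<j$, being a $\mathcal B$-combination of forms in $(z_j,z_j')$. On $W_h$ with $h\ge j$, its derivatives are $\mathcal B$-multiples of $\phi_j-\psi_j$, which lies in $z_{h+1}\mathcal B+z_{h+1}'\mathcal B$. So it belongs to $\mathcal G$. Comparing limits of all levels gives

$$P(\phi_j,\psi_j)=p\tilde s_j^2+P(z_j,z_j')-ps_j^2+o(T).$$

By linearity and (11),

$$D=\sum_{j\le k}E_j(\phi_j,\psi_j)+E_{k+1}(z_{k+1},z_{k+1}')+o(T).$$

Likewise $(\phi_j-\psi_j)^2=\tilde s_j^2+o(T)$. By (R3), $T=O(\sum\tilde s_j^2+z_{k+1}^2+z_{k+1}'^{\,2})$. Lemma 8 now gives $D\in\varepsilon T+o(T)+\mathcal C_\kappa\subset\mathcal C_\kappa$ for some real $\varepsilon>0$. Lemma 1 completes the proof. □

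## 5 A convex polynomial without a second-order cone representation

**Theorem 13** *There is a convex polynomial $f$ on $\mathbb R^3$ such that neither $\operatorname{epi}f$ nor*

$$\{(x,t)\in\mathbb R^4:f(x)+t^2\le t\}\tag{12}$$

*is $2$-representable. The set (12) is a compact, strictly convex body with smooth boundary.*

In this section, $\rho\cdot x=(\rho x_1,\rho^3x_2,\rho^6x_3)$. The obstruction below uses coefficientwise maps on series, an idea taken from Bodirsky, Kummer and Thom [5].

**Lemma 14** *Let $f$ be a polynomial with $f(\rho\cdot x)=\rho^Nf(x)$, where $N\ge3$. If $\operatorname{epi}f$ or (12) is $2$-representable, then*

$$f(\theta x_1,\theta^3x_2,\theta^3x_3)\le\theta^3f(x)\qquad(x\in\mathbb R^3,\ 0<\theta<1).\tag{13}$$

*Proof.* Work over the real closed field of formal Puiseux series in an infinitesimal $s>0$. For a strictly log-convex $\varphi:\mathbb R\to(0,\infty)$ with $\varphi(0)=1$, put

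$$L\Bigl(\sum a_\gamma s^\gamma\Bigr)=\sum a_\gamma\varphi(\gamma)s^\gamma .$$

Applied entrywise, $L$ preserves positive semidefinite $2\times2$ matrices. It suffices to check matrices $vv^T$. After a real linear change, either one entry of $v$ is zero, or its entries have distinct orders $\alpha,\beta$. In the latter case, the determinant of the image has the sign of $\varphi(2\alpha)\varphi(2\beta)-\varphi(\alpha+\beta)^2>0$.

Since $L$ is $\mathbb R$-linear and $L(1)=1$, it preserves the extension to this field of every $2$-representable set. For real $a>f(x)$, the point $(s\cdot x,as^N)$ belongs to both sets in the statement. Hence

$$f(\varphi(1)x_1,\varphi(3)x_2,\varphi(6)x_3)\le a\varphi(N).$$

Take $\varphi(\gamma)=\theta^{\min(\gamma,3)}e^{\varepsilon\gamma^2}$, and let $\varepsilon\downarrow0$ and $a\downarrow f(x)$. □

*Proof of Theorem 13.* We construct a convex body that is not invariant under the map in (13). We then approximate it by sublevel sets of weighted homogeneous convex polynomials.

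*Step 1.* Put $g_0(u,v)=(u^4+v^2)^2-u^6v$. It is positive away from zero. Its Hessian in the direction $(a,b)$ is at least

$$(u^4+v^2)(9u^2a^2-12|uab|+4b^2)\ge0,$$

so it is convex.

On $\{g_0\le1\}$ we have $u\le1$ when $v\le0$, while values $u>1$ occur near $(1,0)$. Thus all maximizers of $u$ have $v>0$. Consequently $S(e)=\max\{u-ev:g_0\le1\}$ is strictly decreasing for small $e\ge0$.

Choose a small $e>0$ and a number $a$ with $S(5e)<a<S(2e)$. Put $g(x)=g_0(2ax_2,ax_3/e)$. Then

$$g(x)\le1\quad\Longrightarrow\quad2|x_2|-5x_3<1,\quad|x_3|<1/45,\tag{14}$$

and some point with $g<1$ has $r:=x_2-x_3>1/2$.

Let $B_0=\{g\le1,\ |x_1-x_2|+x_3\le1\}$. Complete that point by $x_1=1+r$. The function $\theta x_1-\theta^3r$ equals $1$ at $\theta=1$, with derivative $1-2r<0$. Decreasing $x_1$ slightly, we obtain $x^*\in\operatorname{int}B_0$ and $\theta\in(0,1)$ with

$$\theta x_1^*-\theta^3x_2^*+\theta^3x_3^*>1.\tag{15}$$

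Let $h=((x_1^6+x_2^2)^2+x_3^2)^2$. It is convex, and the chain rule gives $\nabla^2h\succeq c_0x_1^{22}I$ on $B_0$, for some $c_0>0$. Both $g$ and $h$ have weighted degree $24$. For small $\eta>0$, put

$$G=g+\eta h,\qquad q=x_1-x_2+x_3+\eta h,$$

$$B=\{x:G(x)\le1,\ q(x)\le1,\ q((-1)\cdot x)\le1\}\subset B_0.$$

This is a convex body containing $0$ and $x^*$ in its interior. By (15), the point $x^{**}=(\theta x_1^*,\theta^3x_2^*,\theta^3x_3^*)$ lies outside $B$.

*Step 2.* Factor $1-q(\rho\cdot x)=\prod_{i=1}^{24}(1-\lambda_i\rho)$, and put $\Lambda(x)=\max|\lambda_i|$. At $\rho=e^{it}$, the imaginary part of $(1-q(\rho\cdot x))/\rho$ is $-Z\sin t$, where

$$Z=1-2x_2\cos t+x_3\frac{\sin5t}{\sin t}+\eta h\frac{\sin23t}{\sin t}.$$

With $\gamma=|\cos t|$, we have $\sin5t/\sin t=16\gamma^4-12\gamma^2+1$. This differs from $5\gamma$ by at most $45(1-\gamma)$. Hence

$$Z\ge\gamma(1-2|x_2|+5x_3)+(1-\gamma)(1-45|x_3|)-23\eta h.$$

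By (14), $Z>0$ on $B_0$ for small $\eta$. Fix such an $\eta$. The only possible roots on the unit circle are then $\pm1$. They are simple, since the derivative of the quotient there is $-Z$.

By (14), we may also assume $|x_2|+|x_3|+\eta h<1$ on $B_0$. So these two roots cannot occur together, and either forces $x_1\ne0$.

By continuity from $x=0$, we have $\Lambda<1$ in the interior of $B$. On $\partial B$, we have $\max(G,\Lambda)=1$. Near a boundary point with $\Lambda=1$, a single real $\lambda_i$ dominates, so $\Lambda$ is analytic there. Its unit level set is locally $\{q((\pm1)\cdot x)=1\}$. This surface is positively curved because $x_1\ne0$. Thus, at such a point,

$$\nabla^2\log\Lambda\ \text{ is positive definite on }(\nabla\Lambda)^\perp.\tag{16}$$

*Step 3.* By Newton's identities, $p_m=\sum\lambda_i^m$ is a real polynomial in $x$ of weighted degree $m$. Define

$$f_M=G^{M+1}+x_1^{24}p_{24M}.$$

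It is weighted homogeneous. Every nonzero orbit meets $\partial B$, so it suffices to check its Hessian there. We do this near each $\bar x\in\partial B$, for large $M$.

If $\Lambda(\bar x)<1$, then $G=1$ at nearby boundary points. By Cauchy's estimates, $p_{24M}$ and its first two derivatives tend exponentially to zero. The Hessian of the second term is therefore at most an exponentially small multiple of $x_1^{22}$ in norm. It is absorbed by $\nabla^2G^{M+1}\succeq(M+1)\eta c_0x_1^{22}I$.

If $\Lambda(\bar x)=1$, the second term equals $e^w$ up to an exponentially smaller error in $C^2$, where $w=24\log|x_1|+24M\log\Lambda$. We have

$$\nabla^2e^w=e^w(\nabla^2w+\nabla w\nabla w^T).$$

By (16), this is at least a positive constant times $Me^wI$ near $\bar x$, for large $M$. It absorbs the error, and $G^{M+1}$ is convex.

By compactness, $f_M$ is convex for large $M$. The same expansions bound it below on $\partial B$ by a positive constant independent of $M$. Homogeneity now gives $f_M(x^{**})\to\infty$, while $f_M(x^*)\to0$. For large $M$, the polynomial $f=f_M$ violates (13), and Lemma 14 applies.

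Finally, $f$ is positive away from zero, hence strictly convex and coercive. So is $f+t^2-t$ strictly convex and coercive, and its minimum is negative. This gives the stated properties of (12). □

Theorems 6 and 13 show that the optimal block size, over all degrees, is $2$ for $n\le2$ and $3$ for $n=3,4$. They leave open the optimal size for $n\ge5$. They also leave open the least degree of a counterexample, which is at least $12$.

## References

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 3 (2019), pp. 128–151.

[2] G. Averkov and C. Scheiderer, *Convex hulls of monomial curves, and a sparse positivstellensatz*, Math. Program., 209 (2025), pp. 113–131.

[3] L. Birbrair and T. Mostowski, *Normal embeddings of semialgebraic sets*, Michigan Math. J., 47 (2000), pp. 125–132.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

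[5] M. Bodirsky, M. Kummer and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

[6] J. M. Borwein, G. Li and L. Yao, *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets*, SIAM J. Optim., 24 (2014), pp. 498–527.

[7] J. Bruna, A. Nagel and S. Wainger, *Convex hypersurfaces and Fourier transforms*, Ann. of Math., 127 (1988), pp. 333–365.

[8] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Program., 175 (2019), pp. 109–118.

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[10] J. W. Helton and J. Nie, *Semidefinite representation of convex sets*, Math. Program., 122 (2010), pp. 21–64.

[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards, 49 (1952), pp. 263–265.

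[12] K. Kurdyka, *On a subanalytic stratification satisfying a Whitney property with exponent 1*, Lecture Notes in Math. 1524, Springer, 1992, pp. 316–322.

[13] G. Li, *On the asymptotically well behaved functions and global error bound for convex polynomials*, SIAM J. Optim., 20 (2010), pp. 1923–1943.

[14] X. D. Luo and Z. Q. Luo, *Extension of Hoffman's error bound to polynomial systems*, SIAM J. Optim., 4 (1994), pp. 383–392.

[15] M. Nagata, *Local Rings*, Interscience, 1962.

[16] H. V. Ngai, *Global error bounds for systems of convex polynomials over polyhedral constraints*, SIAM J. Optim., 25 (2015), pp. 521–539.

[17] A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. École Norm. Sup., 27 (1994), pp. 661–696.

[18] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim., 30 (2020), pp. 1033–1047.

[19] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

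[20] C. Scheiderer, *Second-order cone representation for convex sets in the plane*, SIAM J. Appl. Algebra Geom., 5 (2021), pp. 114–139.

[21] C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121.

[22] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J., 40 (1991), pp. 1267–1275. (The weighted homogeneous model of Lemma 7, at a fixed real point, goes back to this paper.)

[23] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, 31 (1994), pp. 1–12.

[24] *Error bound for convex inequality systems via error-bound residual functions*, arXiv:2612.36997.
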